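# A Short Stability Proof for Distributed Scheduling in Crosspoint-Buffered Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** DISQUO is a distributed scheduler, due to Ye, Shen and Panwar, for switches with one-cell crosspoint buffers and no speedup. Their main theorem states that it is stable under any admissible Bernoulli i.i.d. traffic when the weights are concave, unbounded and sublogarithmic in the queue lengths. We give a short proof in the model of their analysis, where the signalling between ports is exact. The proof uses no mixing times, eigenvalues or adiabatic theorem. Its key step is that a path enters a set at most once more often than it leaves it. The same argument bounds all moments of the queue lengths. It also shows that the ports need not know the largest queue length, as Ye, Shen and Panwar conjectured.

## I. Introduction

A high-speed switch has little time in which to compute a schedule. Maximum weight matching gives 100% throughput [2], but it requires a central scheduler that solves a matching problem in every slot. Small buffers at the crosspoints allow the ports to act separately. For this architecture, Ye, Shen and Panwar [1] proposed DISQUO, which runs a Glauber dynamics on matchings and uses the buffers for signalling. Their main result [1, Theorem 2] is that DISQUO is stable for all admissible Bernoulli traffic.

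Their proof follows the work on CSMA scheduling by Rajagopalan, Shah and Shin [3], [4] and by Ghaderi and Srikant [5]. That method bounds the spectral gap of the dynamics by Cheeger's inequality. It then shows that the law of the schedule tracks a moving Gibbs distribution, and finally applies a stability criterion. Tracking requires every weight to move slowly, so the weights are given a floor that depends on the largest queue length $Q_{\max}$. Shah, Shin and Tetali [6] avoid exchanging this information by adding a learning mechanism, and they too rely on mixing estimates. Ghaderi, Borst and Whiting [7] argue heuristically that the floor is unnecessary. For DISQUO this is Conjecture 1 of [1], and we know of no earlier proof.

In this paper we show that tracking is not needed. Over a window of $T$ slots, the flows into and out of any set of schedules differ by at most one transition. We deduce that, for a suitable $T$, the average weight of the schedule falls short of the maximum by $O(1+\Delta)$, where $\Delta$ bounds the movement of the weights in the window. So $\Delta$ need not be small. It only has to be small compared with the largest weight, and this holds with or without a floor. One argument therefore gives both the theorem and the conjecture, for the weight functions and the exact-signalling model of [1].

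Several ingredients come from earlier work. Detailed balance for parallel updates appears in [8] and [1]. The Lyapunov function and the state-dependent window are as in [4], [6], and the final excursion argument follows Hajek [9]. Our main step, Lemma 2, is a finite-time, adaptive relative of a known principle: changing transition probabilities by bounded factors changes the stationary law by bounded factors [10], [11]. A comparison of that kind is used in [6] for chains with frozen weights. We use none of these results as a black box.

Section II fixes notation, and Section III describes the switch and the algorithm. Section IV contains the whole stability proof, and Section V concludes.

## II. Preliminaries

A *crosspoint* of an $N\times N$ switch is a pair $\ell=(i,j)$ of an input and an output. Two distinct crosspoints are *neighbors* if they share a port. A *schedule* is a set of crosspoints, no two of which are neighbors, and we identify it with its 0–1 matrix. Let $\mathcal X$ be the set of schedules and let $M=|\mathcal X|$. For a nonnegative matrix $w$, write
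$$w\cdot x=\sum_\ell w_\ell x_\ell,\qquad w^*=\max_{x\in\mathcal X}w\cdot x .$$

Besides Jensen's inequality, we use two textbook facts.

**Fact 1 (Birkhoff–von Neumann).** A nonnegative $N\times N$ matrix whose row and column sums are at most 1 is a convex combination of schedules.

**Fact 2 (Azuma–Hoeffding).** If $D_1,\dots,D_J$ are supermartingale differences with $|D_h|\le b$, then $\mathbb P(D_1+\dots+D_J\ge u)\le\exp(-u^2/(2Jb^2))$ for all $u>0$.

## III. DISQUO in a Crosspoint Buffered Switch

### A. The Switch

Each crosspoint $\ell$ has a virtual output queue (VOQ) at its input and a one-cell buffer $CB_\ell$. Let $Q_\ell(n)$ be the length of the VOQ at the start of slot $n$, and let $Q_{\max}(n)=\max_\ell Q_\ell(n)$.

In a slot, each input writes at most one cell to an empty buffer in its row. Each output then reads at most one cell from its column. Finally, $A_\ell(n)\in\{0,1\}$ cells arrive at VOQ $\ell$. The matrices $A(n)$ are i.i.d. with mean $\lambda$. The initial state is fixed but arbitrary.

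**Definition 1.** The *load* $\rho$ is the largest row or column sum of $\lambda$. The traffic is *admissible* if $\rho<1$.

**Definition 2.** The switch is *stable* if $\limsup_n\mathbb E\|Q(n)\|<\infty$, where $\|Q\|=(\sum_\ell Q_\ell^2)^{1/2}$.

### B. The Scheduling Algorithm

Let $f:[0,\infty)\to[0,\infty)$ be increasing and concave, with
$$f(0)=0,\qquad f(x)\to\infty\quad\text{and}\quad f(x)=o(\log x)\quad\text{as }x\to\infty. \tag{1}$$
For a constant $\kappa\in[0,1]$, the weight of crosspoint $\ell$ is
$$W_\ell(n)=\max\{f(Q_\ell(n)),\ \kappa f(Q_{\max}(n))\}. \tag{2}$$

DISQUO maintains a schedule $X(n)$. Slot $n$ has two steps.

- **Update.** The ports share a uniformly random perfect matching $H(n)$. A crosspoint $\ell\in H(n)$ is *eligible* if none of its neighbors is in $X(n-1)$. Using a fresh coin, each eligible $\ell$ sets $X_\ell(n)=1$ with probability $e^{W_\ell(n)}/(1+e^{W_\ell(n)})$, and sets $X_\ell(n)=0$ otherwise. All other crosspoints keep their state. Since $H(n)$ contains no two neighbors, $X(n)$ is a schedule.
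- **Service.** For each $\ell\in X(n)$, the input writes a cell to $CB_\ell$ if the VOQ is nonempty and the buffer is empty. The output then reads $CB_\ell$ if it is nonempty. Ports not matched by $X(n)$ are *free*. They may serve crosspoints by any rule based on the past and on $H(n+1)$.

Let $\mathcal F_n$ be the history up to the end of the update in slot $n$. It determines $Q(n)$ and $X(n)$, while $A(n)$ and $H(n+1)$ are independent of it.

Concavity, monotonicity and $f(0)=0$ give $|f(x)-f(y)|\le f(|x-y|)$. Each queue length changes by at most 1 per slot, so on every sample path
$$|W_\ell(t)-W_\ell(n)|\le f(T)\qquad\text{for } n\le t\le n+T. \tag{3}$$

### C. Discussion

In [1], $f$ is an increasing concave function of the form $\log(1+x)/g(x)$, where both $f$ and $g$ tend to infinity. Thus (1) holds. Theorem 2 of [1] takes $\kappa=\epsilon/(2N^2)$, where $\epsilon>0$ and $\rho\le1-\epsilon$. Conjecture 1 takes $\kappa=0$. In both cases
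$$\gamma:=1-\rho-N\kappa>0. \tag{4}$$

The update above is the one analyzed in [1], and the earlier version of that paper calls it the basic DISQUO algorithm. The ports carry it out by signalling through the buffers. As in the analysis of [1], we take this signalling to be exact. An empty VOQ has no cell to signal with, so the Appendix checks that the port algorithms realize the two steps above if a dummy cell is sent in that case. Section IV does not use the Appendix.

## IV. System Stability

We first record three properties of a single update. We then bound the average weight of the schedule over a window and deduce stability.

### A. Transition Probabilities

Let $P^H_w(x,y)$ be the probability that an update with matching $H$ and weights $w$ turns $x$ into $y$. Let $P_w$ be the average of $P^H_w$ over the $N!$ choices of $H$.

**Lemma 1.** *Suppose that $0\le w_\ell\le a$ for all $\ell$.*

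(i) *$e^{w\cdot x}P_w(x,y)$ is symmetric in $x$ and $y$.*

(ii) *$P_w$ is irreducible, and its nonzero entries are at least $(2Ne^a)^{-N}$.*

(iii) *If $|w'_\ell-w_\ell|\le\Delta$ for all $\ell$, then $e^{-N\Delta}P^H_w\le P^H_{w'}\le e^{N\Delta}P^H_w$ entrywise, for every $H$.*

*Proof.* The neighbors of a crosspoint of $H$ lie outside $H$. So the set $U$ of eligible crosspoints depends only on $H$ and $x\setminus H$, and it contains $x\cap H$. We have $P^H_w(x,y)=0$ unless $x\setminus H=y\setminus H$. In that case $x$ and $y$ have the same set $U$, they agree outside it, and
$$P^H_w(x,y)=\prod_{\ell\in U}\frac{e^{w_\ell y_\ell}}{1+e^{w_\ell}}.$$
Hence $P^H_w(x,y)/P^H_w(y,x)=e^{w\cdot y-w\cdot x}$, which gives (i).

Taking $H\supseteq x$ shows that $x$ and the empty schedule can reach each other. The product has at most $N$ factors, each at least $1/(2e^a)$, and $N!\le N^N$. This gives (ii).

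The logarithm of each factor has derivative in $[-1,1]$ with respect to $w_\ell$, which gives (iii). ∎

### B. Average Weight over a Window

For a largest queue length $m$, define the window length
$$T(m)=\big\lceil(2Ne^{2f(m)})^N\big\rceil .$$
In Lemmas 2 and 3 we fix a slot $n$ and write
$$m=Q_{\max}(n),\quad a=f(m),\quad T=T(m),\quad w=W(n),\quad \bar x=\frac1T\sum_t\mathbb E[X(t)\mid\mathcal F_n].$$
Sums over $t$ run over the window $n\le t<n+T$. The largest entry of $w$ is $a$, so $a\le w^*\le Na$.

**Lemma 2.** $\;w\cdot\bar x\ \ge\ w^*-M\big(\log2+2Nf(T)\big).$

*Proof.* Condition on $\mathcal F_n$ throughout. Define the mean occupation and the mean flow by
$$\mu(x)=\frac1T\sum_t\mathbb P\big(X(t)=x\big),\qquad \phi(x,y)=\frac1T\sum_t\mathbb P\big(X(t)=x,\ X(t+1)=y\big),$$
and put
$$r(x)=\mu(x)\,e^{w^*-w\cdot x},\qquad c(x,y)=e^{w\cdot x-w^*}P_w(x,y),\qquad K=e^{Nf(T)}.$$
By Lemma 1(i) and (ii), $c$ is symmetric, and its nonzero values are at least $e^{-Na}(2Ne^a)^{-N}\ge1/T$.

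For $t$ in the window,
$$\mathbb P\big(X(t+1)=y\mid\mathcal F_t\big)=\mathbb E\big[P^{H(t+1)}_{W(t+1)}(X(t),y)\mid\mathcal F_t\big].$$
By (3) and Lemma 1(iii), replacing $W(t+1)$ by $w$ changes the integrand by a factor of at most $K$ in either direction. This holds on every sample path, so it does not matter how the weights depend on the past or on $H(t+1)$. After the replacement, the right side equals $P_w(X(t),y)$. Since $\mu(x)P_w(x,y)=r(x)c(x,y)$, we obtain
$$K^{-1}r(x)c(x,y)\le\phi(x,y)\le K\,r(x)c(x,y). \tag{5}$$

List the schedules so that their $r$-values satisfy $r_1\le\dots\le r_M$. A maximum weight schedule has $r(x)=\mu(x)\le1$, so $r_1\le1$. For $k<M$, let $S$ consist of the first $k$ schedules, and let $C=\sum_{x\in S,\,y\notin S}c(x,y)$. By irreducibility, $C\ge1/T$.

Every path enters $S$ at most once more often than it leaves $S$. Together with (5) and the symmetry of $c$, this gives
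$$K^{-1}r_{k+1}C\ \le\sum_{x\in S,\,y\notin S}\phi(y,x)\ \le\sum_{x\in S,\,y\notin S}\phi(x,y)+\frac1T\ \le\ (Kr_k+1)\,C .$$
Thus $r_{k+1}\le K^2r_k+K$, and by induction $r_k\le(2K^2)^{k-1}$. Since $\bar x=\sum_x\mu(x)x$, Jensen's inequality yields
$$e^{w^*-w\cdot\bar x}\le\sum_x\mu(x)\,e^{w^*-w\cdot x}=\sum_{k=1}^M r_k\le(2K^2)^M .$$
Taking logarithms completes the proof. ∎

### C. Drift and Stability

Let $F(q)=\int_0^qf(u)\,du$ and $L(n)=\sum_\ell F(Q_\ell(n))$.

**Lemma 3.** *If (4) holds, there is a constant $m_0$ such that $\mathbb E[L(n+T)-L(n)\mid\mathcal F_n]\le-1$ whenever $Q_{\max}(n)\ge m_0$.*

*Proof.* Put
$$v_\ell=f(Q_\ell(n)),\qquad d_\ell=Q_\ell(n+T)-Q_\ell(n),\qquad s_\ell=\sum_t\big(A_\ell(t)-X_\ell(t)\big).$$
We have $|d_\ell|\le T$, and $f$ stays within $f(T)$ of $v_\ell$ between $Q_\ell(n)$ and $Q_\ell(n+T)$. Hence
$$F(Q_\ell(n+T))-F(Q_\ell(n))\le v_\ell d_\ell+Tf(T).$$
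There are two cases.

- If $Q_\ell(n)\ge T$, the VOQ is nonempty at the start of every slot of the window. So $CB_\ell$ is read whenever $X_\ell(t)=1$. All but at most one of the cells read left the VOQ during the window, and therefore $d_\ell\le s_\ell+1$.
- If $Q_\ell(n)<T$, then $d_\ell\le s_\ell+T$ and $v_\ell\le f(T)$.

In both cases $v_\ell d_\ell\le v_\ell s_\ell+a+Tf(T)$. Summing over $\ell$ and taking expectations gives
$$\frac1T\,\mathbb E[L(n+T)-L(n)\mid\mathcal F_n]\le v\cdot\lambda-v\cdot\bar x+N^2\Big(\frac aT+2f(T)\Big). \tag{6}$$

By (2), $v_\ell\le w_\ell\le v_\ell+\kappa a$. So $v\cdot\lambda\le\rho w^*$ by Fact 1, and $v\cdot\bar x\ge w\cdot\bar x-N\kappa a$. By Lemma 2 and $w^*\ge a$, the right side of (6) is at most
$$-\gamma a+M\big(\log2+2Nf(T)\big)+N^2\Big(\frac aT+2f(T)\Big). \tag{7}$$
This depends on the state only through $m$. As $m\to\infty$, both $a$ and $T$ tend to infinity, and $\log T=O(a)$. By (1),
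$$f(T)=o(\log T)=o(a).$$
Hence (7) equals $-\gamma a+o(a)$, which is at most $-1$ for large $m$. ∎

**Theorem 1.** *Consider DISQUO as defined in Section III-B, with $f$ increasing, concave and satisfying (1). Let the traffic be Bernoulli i.i.d. with load $\rho<1$, and let $0\le\kappa<(1-\rho)/N$. Then, for every initial state and every $p\ge1$,*
$$\sup_n\mathbb E\|Q(n)\|^p<\infty .$$
*In particular, the switch is stable with the weights of [1, Theorem 2], and also with the local weights $W_\ell(n)=f(Q_\ell(n))$ of [1, Conjecture 1].*

*Proof.* Take the constant $m_0$ of Lemma 3 to be an integer with $m_0\ge Q_{\max}(0)$. Let $E_{s,k}$ be the event that $Q_{\max}(s)=m_0$ and $Q_{\max}(t)\ge m_0$ for all $s\le t\le s+k$. We claim that, for some constant $k_0$,
$$\mathbb P(E_{s,k})\le e^{-\sqrt k/8}\qquad\text{for all } s\ge0,\ k\ge k_0. \tag{8}$$

Divide time into windows by the stopping times $\tau_0=s$ and $\tau_{h+1}=\tau_h+T(Q_{\max}(\tau_h))$. Put
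$$D_{h+1}=\big(L(\tau_{h+1})-L(\tau_h)+1\big)\,\mathbf 1\{m_0\le Q_{\max}(\tau_h)\le m_0+k\}.$$
Lemma 3, applied on each event $\{\tau_h=n\}$, gives $\mathbb E[D_{h+1}\mid\mathcal F_{\tau_h}]\le0$.

Let $T'=T(m_0+k)$ and $J=\lceil k^{3/4}\rceil$. By (1), $T'=k^{o(1)}$. So for all large $k$, uniformly in $s$,
$$|D_h|\le1+N^2\,T'f(m_0+k+T')\le k^{1/8},\qquad JT'\le k,\qquad N^2F(m_0)\le J/2 .$$
On $E_{s,k}$, the value of $Q_{\max}$ stays in $[m_0,m_0+k]$ throughout $[s,s+k]$. Hence the first $J$ windows have length at most $T'$, lie in this time interval, and have indicator 1. On this event,
$$D_1+\dots+D_J=J+L(\tau_J)-L(s)\ge J-N^2F(m_0)\ge J/2 .$$
Fact 2 bounds the probability of this by $\exp(-J/(8k^{1/4}))$, which proves (8).

Now suppose that $Q_{\max}(n)\ge m_0+u$ with $u\ge k_0$. Since $Q_{\max}$ moves by at most 1 per slot, there is a last time $n-k\le n$ at which it equals $m_0$. Then $k\ge u$ and $E_{n-k,k}$ occurs. Thus, for every $n$,
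$$\mathbb P\big(Q_{\max}(n)\ge m_0+u\big)\le\sum_{k\ge u}e^{-\sqrt k/8}.$$
The right side does not depend on $n$ and decays faster than any power of $u$. Since $\|Q(n)\|\le NQ_{\max}(n)$, the theorem follows. ∎

*Remark.* In [1] the inputs may also use an estimate of $Q_{\max}$ that is accurate to within $2N$. The weights used then differ from (2) by at most $f(2N)$. Lemma 2 holds with $f(T)+f(2N)$ in place of $f(T)$, so Theorem 1 covers this variant too.

## V. Conclusion

We derived the stability of DISQUO from the balance of flows across cuts in the space of schedules, for admissible Bernoulli traffic, weights satisfying (1), and exact signalling. Because the argument tolerates large relative changes in the weights of short queues, it needs no global queue information. Its constants depend on the number of schedules and are very large, so it gives no useful bound on delay.

## Appendix: Signalling Through the Buffers

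For $\ell=(i,j)\in H(n)$, the port algorithms of [1] act as follows.

- Input $i$ tosses the coin for $\ell$ if $\ell\in X(n-1)$, or if $i$ was free and $CB_\ell$ is empty. Otherwise it keeps its state. A matched input then writes to its own crosspoint. A free input writes to its crosspoint in $H(n+1)$ if that buffer is empty, and otherwise may write to any empty buffer except $CB_\ell$.
- Output $j$ keeps a record of its partner. A record naming an input other than $i$ is kept. Otherwise the record is set to $i$ if $CB_\ell$ has just been written, and is erased if not. The output reads the recorded crosspoint. With no record, it gives priority to its crosspoint in $H(n+1)$.

Suppose that a prescribed write sends a dummy cell when the VOQ is empty, a convention also used in [4]. Suppose too that the schedule, buffers and records start empty. Let $X(n)$ be the schedule held by the inputs. We show by induction that, at the start of slot $n$, each $\ell=(i,j)\in H(n)$ satisfies the following.

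(a) If $j$ is matched in $X(n-1)$, its record is correct and the recorded buffer is empty. If in addition $i$ is free, then $CB_\ell$ is full.

(b) If $j$ is free in $X(n-1)$, then $CB_\ell$ is empty, and the record of $j$ is blank or names $i$.

Both statements hold initially. Given them, coins are tossed in slot $n$ exactly at the eligible crosspoints, which is the update step. Every crosspoint of $X(n)$ has an empty buffer, so it is written, recorded and read, which is the service step.

A free input leaves its buffer in $H(n+1)$ full, and a matched output does not read that buffer. So (a) holds in the next slot. An output $j$ that is free in $X(n)$ sees a write to $CB_\ell$ only if $\ell\in H(n+1)$. Whether or not this happens, it leaves its buffer in $H(n+1)$ empty, and it records no other crosspoint. So (b) holds in the next slot as well. ∎
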